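# TURNING POINTS ARE UNAVOIDABLE FOR DEFINABLE REGULAR EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

An embedding replaces a nonlinear program $P$ by a one-parametric problem $P(t)$ whose solutions are followed from a known starting point. Some types of singularities of this path can be excluded by the design of the embedding. We prove that turning points cannot. The result covers every embedding that is given by o-minimally definable formulas, reads finitely many derivatives of the data at finitely many points, starts from a fixed finite set, and has finitely many solutions for each $t$ after almost every quadratic perturbation of the data. Any finite number of multipliers and other auxiliary variables is allowed. Suppose that $P$ has an inequality constraint and at least four more variables than equality constraints. Then for every $J$ there is a nonempty open set of smooth problems on which each path without jumps from the start to a stationary point has more than $J$ turning points. In the absence of equality constraints, the bound is $N/(\log N)^c$ on problems that the standard embedding solves with $O(N)$ turning points.

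**Keywords:** embedding, Jongen–Jonker–Twilt regularity, turning point, path-following, o-minimal structure

**Classification:** 90C31, 65H20, 03C64

## 1. INTRODUCTION

Consider the nonlinear program
$$(P)\qquad \min\{f(x)\mid x\in M\},$$
$$M=\{x\in\mathbb R^n\mid h_i(x)=0,\ i=1,\dots,m,\quad g_j(x)\ge0,\ j=1,\dots,s\}.$$
An embedding builds from the data $D=(f,h,g)$ a family of problems $P(t)$, $t\in[0,1]$, usually in more variables. A solution of $P(0)$ is known, and one follows it in the hope of arriving at a stationary point of $P$. The local behaviour of the path is described by the five types of generalized critical (g.c.) points of Jongen, Jonker and Twilt [15], see also Guddat et al. [12]. A parametric problem with only these types is called JJT-regular.

Penalty embeddings were studied from this viewpoint in Gómez [9], and multiplier embeddings in Dentcheva et al. [5]. The multipliers embedding of Bouza Allende and Guddat [2] has no points of Type 5, and its path begins as a curve of nondegenerate saddle points. Other singularities remain: in the first example of [2], no computed point lies beyond $t=0.96$. This raises the question of how far a better design can go. Is there an embedding whose path leads to a stationary point with $t$ increasing all the way, at least for generic problems on a ball?

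On a ball, the existence of some path follows from the argument of Chow et al. [3], so only the turning points are at stake. For convex problems there are homotopies whose paths are parametrized by $t$, see for instance Klingler and Netzer [16]. For nonconvex problems, complexity theory suggests a positive answer. By Fearnley et al. [7] and Göös et al. [11], an approximate stationary point on a polytope can be found by following a discrete path along which a locally computable potential increases. That path, however, depends on the accuracy and on Lipschitz constants. The negative results of Goldberg et al. [8] concern the complexity of finding the endpoint of a given homotopy. We know of no earlier bound on turning points that applies to a general class of embeddings.

In this paper the question is answered in the negative for all definable regular embeddings, in the sense of Definition 2.2, when $n-m\ge4$ and $s\ge1$. Not even a bounded number of turning points can be guaranteed. The bad problems form an open set, so genericity assumptions do not help. Their constraints can be chosen close to any given smooth definable system that satisfies the LICQ and includes a ball constraint, provided that $n-m\ge7$, or that $n-m\ge4$ and the system describes a convex set with affine equalities.

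In the proof, one stationary point is moved to the end of a long thin helix, in the spirit of Hirsch et al. [13]. The objective is periodic along the helix, so its values do not reveal how far a path has advanced. Periodicity creates further stationary points. These are pushed to the ends of descending grooves, an idea used in [7] and by Hollender and Zampetakis [14]. We show that a solution path can move along our grooves only according to the reversible pebble game of Bennett [1], and therefore never gets to their ends. Finally, the turns of the helix are shuffled so that $t$ cannot be monotone for long. This step uses Ramsey theory to make comparisons order-invariant, as in Yao [22].

Section 2 contains the definitions and the tools. Section 3 constructs the objective functions. The lower bound and the comparison with the standard embedding are proved in Section 4.

## 2. PRELIMINARY ASPECTS AND NOTATIONS

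### Notations

Smooth means $C^\infty$. The data space $\mathcal D=C^\infty(\mathbb R^n,\mathbb R^{1+m+s})$ carries the strong topology. The vector of derivatives of $D$ at $x$ of order at most $r$ is $j^rD(x)$. A stationary point is a Karush–Kuhn–Tucker point, and LICQ is the linear independence constraint qualification.

Let $\chi(u)=e^{1/u}$ for $u<0$ and $\chi(u)=0$ otherwise. This is the penalty function of [2]. The *step on* $[\alpha,\alpha']$ is
$$u\mapsto \frac{\chi(\alpha-u)}{\chi(\alpha-u)+\chi(u-\alpha')}.$$
It equals $0$ for $u\le\alpha$, equals $1$ for $u\ge\alpha'$, and has positive derivative in between. All cutoff functions below are built from steps.

### Definable sets

We fix an o-minimal structure on the real field. By Speissegger [21] we may assume that it contains $\exp$ and the restrictions of $\sin$ to bounded intervals. Functions composed of polynomials, $\exp$, $\log$, $\max$ and $\chi$ are then definable.

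We use the following facts from van den Dries [6]: cell decomposition, with a uniform bound on the number of cells in a definable family; the inequality $\dim(\overline S\setminus S)<\dim S$; and the trivialization theorem.

**Lemma 2.1.** For each definable family of subsets of $\mathbb R^l$, $l\ge2$, there is a constant $c$ with the following property. If a member $Z$ has dimension at most one and $0<\rho<1$, then the points of the unit ball within distance $\rho$ of $Z$ form a set of measure at most $c\rho$.

*Proof.* Replace $Z$ by $Z\cap[-2,2]^l$. The numbers of components of $Z$ and of its sections by hyperplanes $\{z_i=\text{const}\}$ are uniformly bounded. All but finitely many of these sections are finite. Take a grid of mesh $\rho$ that avoids the exceptional hyperplanes. Its hyperplanes contain $O(1/\rho)$ points of $Z$. A closed grid cube that meets $Z$ contains one of these points or a whole component of $Z$. Hence $Z$ meets $O(1/\rho)$ cubes, and the measure is $O(\rho^{l-1})$. $\square$

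### Embeddings and their traces

Of a solution of $P(t)$ we keep only the value of $t$ and the points at which the data are read.

**Definition 2.2.** A *rule* consists of integers $k\ge1$ and $r\ge0$, a definable set $\mathcal R$, and a finite set of *starting tuples* in $(\mathbb R^n)^k$. Its *trace* for the data $D$ is
$$\Gamma(D)=\{(X,t)\mid X=(x^1,\dots,x^k),\ t\in[0,1],\ (X,t,j^rD(x^1),\dots,j^rD(x^k))\in\mathcal R\}.$$
A *slice* is the part of such a set with a fixed value of $t$. The rule is *regular* if, for each definable $D\in\mathcal D$ and almost every polynomial map $a$ of degree at most two, all slices of $\Gamma(D+a)$ are finite.

A continuous path in $\overline{\Gamma(D)}$ has *at most $J$ turning points* if it is a concatenation of at most $J+1$ paths on each of which $t$ is weakly monotone. It *reaches* $O\subset\mathbb R^n$ if it begins at a starting tuple and ends at a tuple with an entry in $O$.

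**Proposition 2.3.** Let the objective and the constraints of $P(t)$, in the variables $y\in\mathbb R^{\bar n}$, have the form
$$\phi\big(y,t,j^{r_0}D(x^1(y,t)),\dots,j^{r_0}D(x^k(y,t))\big),$$
where the functions $\phi$ and the maps $x^i$ are definable and $C^3$. Then the points $(x^1(y,t),\dots,x^k(y,t),t)$, with $(y,t)$ a g.c. point of one of the Types 1–5, form the trace of a regular rule.

*Proof.* The five types are semialgebraic conditions on the derivatives of order at most three of the parametric problem. They are therefore definable conditions on $(y,t)$ and the jets of $D$ of order $r=r_0+3$. Eliminating $y$ by projection gives $\mathcal R$. By the local description in [15], a point of any of the five types is isolated among the g.c. points with the same $t$. For definable $D$, these points form a definable discrete set for each $t$, and such a set is finite. $\square$

The embedding of [2] has this form with $k=1$ and $r_0=0$. We always count the variable $x$ of $P$ among the points $x^i$. Evaluation points that depend on the data can be treated as further variables, fixed by equality constraints.

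To handle perturbations, identify $\mathbb R^n$ with the open unit ball through $x\mapsto x/\sqrt{1+\|x\|^2}$. The closed ball is then a compactification of $\mathbb R^n$. Let $V\subset\mathcal D$ be the finite-dimensional space spanned by the polynomial maps of degree at most two and by the maps that are polynomials of degree less than $k(r+1)$ in the ball coordinates.

Put $r_*=\max\{3,k(r+1)-1\}$, and let $|\Delta|_*$ be the $C^{r_*}$ norm of $\Delta\in\mathcal D$ in the ball coordinates. Each set $\{|\Delta|_*<\delta\}$ contains a strong neighborhood of $0$.

Let $\Gamma^+(D)$ be the set of limits, in the compactification, of sequences $(X_i,t_i)\in\Gamma(D+a_i)$ with $a_i\to0$ in $V$. If $D$ ranges over a definable family, so does $\Gamma^+(D)$. An *arc* is the graph of a continuous map $t\mapsto X(t)$ on a compact interval, possibly a single point, traversed in either direction.

**Lemma 2.4.** Let the rule be regular.

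(a) If $D\in\mathcal D$ is definable, then $\Gamma^+(D+a)$ has finite slices for almost every $a\in V$.

(b) Suppose that $\Gamma^+(D)$ has finite slices and that $|\Delta_i|_*\to0$. For each $i$ take a path in $\overline{\Gamma(D+\Delta_i)}$ with at most $J$ turning points. Along a subsequence the initial and final points converge, and their limits are joined in $\Gamma^+(D)$ by a concatenation of at most $J+1$ arcs.

*Proof.* (a) By Fubini's theorem, $\Gamma(D+a)$ has finite slices for almost every $a\in V$. It then has dimension at most one, so taking its closure in the compactification adds only finitely many points. The set $\Gamma^+(D+a)$ is the fibre over $a$ of the closure of
$$\{(a',X,t)\mid (X,t)\in\Gamma(D+a')\}.$$
By the trivialization theorem, this fibre equals the closure of $\Gamma(D+a)$ for all $a$ outside a set of lower dimension.

(b) We use Kergin interpolation in the ball [18]. For points $z_0,\dots,z_q$, with repetitions allowed, the polynomial
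$$z\mapsto\sum_{i=0}^q\int_{s_0+\dots+s_i=1,\ s\ge0}d^i\Delta(s_0z_0+\dots+s_iz_i)(z-z_0,\dots,z-z_{i-1})\,ds_1\cdots ds_i$$
has the same $r$-jet as $\Delta$ at every point listed $r+1$ times. Hence each point of $\Gamma(D+\Delta)$ belongs to $\Gamma(D+a)$ for some $a\in V$ of norm $O(|\Delta|_*)$. All limit points of the given paths therefore lie in $\Gamma^+(D)$.

Split each path into $J+1$ monotone parts. Pass to a subsequence along which their endpoints converge and their images converge in the Hausdorff metric. Let $S$ be one of the limit sets.

Suppose that $S$ contains $(X,t)$ and $(X',t)$ with $X\ne X'$. On the subpaths joining approximations of these two points, the parameter tends uniformly to $t$. These subpaths cross every small sphere about $X$, so the slice of $S$ at $t$ is infinite, a contradiction.

Thus the compact connected set $S$ is a graph over an interval, and hence an arc. By monotonicity, its ends are the limits of the ends. $\square$

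### Two combinatorial tools

In the reversible pebble game [1], a configuration is a finite set of positive integers. A move adds or removes $i$. It is allowed if $i=1$ or if $i-1$ belongs to the configuration. A configuration is *$q$-reachable* if it arises from $\emptyset$ by moves through configurations with at most $q$ elements. The following bound is known, see Li and Vitányi [17] and Chung et al. [4].

**Lemma 2.5.** The elements of a $q$-reachable configuration are smaller than $2^q$.

*Proof.* We use induction on $q$, the case $q=0$ being trivial. Let $i$ be the least element of a nonempty $q$-reachable configuration. Play backwards until $i$ is first removed. The part below $i$ starts empty, never has more than $q-1$ elements, and finally contains $i-1$ if $i>1$. Hence $i\le2^{q-1}$.

Consequently, in any play the part above $2^{q-1}$ has at most $q-1$ elements. Shifted down by $2^{q-1}$, it changes by allowed moves, so its shifted elements are smaller than $2^{q-1}$. $\square$

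**Theorem 2.6.** (Canonical orderings, due to Leeb; see Nešetřil et al. [19] and Reiher et al. [20].) For all $q$ and $N$ there is $\Lambda$ with the following property. Given a linear order on the $q$-subsets of $\{1,\dots,\Lambda\}$, there are an $N$-subset, a permutation $\sigma$ of $\{1,\dots,q\}$ and signs $\epsilon_i$ such that the sets $\{\ell_1<\dots<\ell_q\}$ inside the $N$-subset are ordered lexicographically by their *keys* $(\epsilon_1\ell_{\sigma(1)},\dots,\epsilon_q\ell_{\sigma(q)})$.

## 3. PROPOSED FAMILY OF OBJECTIVE FUNCTIONS

In this section we construct compactly supported modifications of $\|\xi\|^2$ on $\mathbb R^4$.

### Chains of grooves

Let $j\in\{0,1\}$, $l\ge2$ and $I=[\alpha,\omega]$. Let $G(u,v,z)$ be smooth near $I\times[-1,1]^j\times\{0\}\subset\mathbb R\times\mathbb R^j\times\mathbb R^l$. Fix a cutoff $\theta(v)\in[0,1]$ that equals $1$ for $|v|\le1/2$ and is supported in $|v|<1$. For $j=0$ put $\theta=1$.

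We call this set a *channel* of $G$ if there are $H>0$ and a step $\sigma_0$ on some $[\alpha_0,\alpha_1]\subset(\alpha,\omega)$ such that, for $u\in I$ and $|v|\le1$:

- **(C1)** $\langle z,\nabla_zG\rangle>0$ for all $z\ne0$ in a fixed neighborhood of $0$;
- **(C2)** the function $G(u,v,0)-H\sigma_0(u)\theta(v)$ has no critical point;
- **(C3)** $\partial_uG(u,v,0)<0$ when $u\ge\alpha_1$.

Given $T\ge2$, choose steps $\tau_1,\sigma_1,\dots,\tau_T,\sigma_T$ on disjoint intervals that lie in $(\alpha_1,\omega)$ in this order. Let $b(z)$ be a radial nonincreasing cutoff, equal to $1$ for $\|z\|\le1/2$ and to $0$ for $\|z\|\ge3/4$.

For $0<\lambda\le1/4$ put $\lambda_i=\lambda^{T+2-i}$. Take *offsets* $c_i\in\mathbb R^l$ with $\|c_i\|\le\lambda_{i+1}/4$ for $2\le i\le T$, and put $c_1=c_{T+1}=0$. The *chain* in the channel consists of the *pieces*
$$\varphi_i=-H\big(\sigma_{i-1}(u)-\sigma_i(u)\big)\,\theta(v)\,b\Big(\frac{z-\gamma_i(u)}{\lambda_i}\Big),\qquad \gamma_i(u)=c_i+\tau_i(u)c_{i+1},\tag{1}$$
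for $i=1,\dots,T$. Their sum is a groove of depth $H$ that alternately bends and widens.

Choose closed intervals $I_i\subset(\alpha,\omega)$ that contain the support of $\sigma_{i-1}-\sigma_i$ in their interior, with $I_i\cap I_{i'}=\emptyset$ for $|i-i'|\ge2$. Put
$$S_i=\{(u,v,z)\mid u\in I_i,\ |v|\le1,\ \|z-\gamma_i(u)\|\le\lambda_i\}.$$
Then $\operatorname{supp}\varphi_i\subset\operatorname{int}S_i$, and no point lies in more than two of the sets $S_i$. All of them lie in the *box* $I\times[-1,1]^j\times\{\|z\|\le\lambda\}$.

The offset $c_i$ occurs only in $\varphi_{i-1}$ and $\varphi_i$, and changing it translates $S_i$.

**Proposition 3.1.** If $\lambda$ is small enough, then for all offsets the critical points of $G+\sum_i\varphi_i$ in the box belong to $\operatorname{int}S_T$.

*Proof.* For $u\le\alpha_1$ the function is $G-H\sigma_0\theta\, b(z/\lambda_1)$. By (C1) its radial derivative in $z$ is positive for $z\ne0$. By (C2) it has no critical point with $z=0$.

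For $u\ge\alpha_1$, condition (C3) gives $\partial_uG\le-c<0$ in the box, with $c$ independent of small $\lambda$. To the left of the interval of $\sigma_T$ there are two cases.

If no $\sigma_i$ varies at $u$, then a single piece $\varphi_i$ is present. It is annihilated by the vector field $\partial_u+\gamma_i'(u)\cdot\nabla_z$. Since $\|\gamma_i'\|=O(\lambda)$, the derivative of $G$ along this field is negative.

If $\sigma_i$ varies at $u$, with $1\le i<T$, then $\gamma_i=c_i+c_{i+1}$ and $\gamma_{i+1}=c_{i+1}$ are constant there. Let $b_i$ be the last factor of $\varphi_i$ in (1). Since $\|c_i\|+\lambda_i\le\lambda_{i+1}/2$, we have $b_{i+1}=1$ on the support of $b_i$. Thus
$$\partial_u(\varphi_i+\varphi_{i+1})=-H\sigma_i'\theta\,(b_{i+1}-b_i)\le0,$$
and the $u$-derivative of the whole function is negative.

In the rest of the box, the function agrees with $G$ outside $\operatorname{supp}\varphi_T$, and $\partial_uG<0$. $\square$

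### A periodic model

For $\xi\in\mathbb R^4$ put $w=\|\xi\|^2$ and $z=(\xi_3,\xi_4)$, and let $2\pi u$ be the polar angle of $(\xi_1,\xi_2)$. Where $\|z\|^2<w$, these are coordinates, with $u$ taken modulo $1$. Define
$$d(w)=d_0\,\chi\big((w-1)(w-2)\big),\qquad \beta(\zeta)=\frac{\chi(4\|\zeta\|^2-1)}{\chi(-1)},\qquad A(u)=1+\varepsilon\cos2\pi u,$$
where $\zeta\in\mathbb R^2$ and $d_0>0$ is chosen so that $\max d'=2$.

The bump $d$ has exactly two inflection points in $(1,2)$. So $d'=1$ has exactly two roots $w_-<w_+$, and both are simple. Fix $\delta>0$ such that the intervals $[w_\pm-\delta,w_\pm+\delta]$ are disjoint and lie in $(1,2)$. For small $\varepsilon>0$ and all $u$, the equation $A(u)d'(w)=1$ has exactly two roots. They are simple and lie within $\delta/4$ of $w_-$ and $w_+$.

Consider
$$G(u,\zeta,w)=w-A(u)\beta(\zeta)d(w).\tag{2}$$
At a critical point $A\beta d'=1$, so $\beta>0$ and $d>0$. The other equations then give $\zeta=0$ and $u\in\frac12\mathbb Z$. For each such $u$ there is a *lower* critical point near $w_-$ and an *upper* one near $w_+$. We use three channels.

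*The upper channel* has coordinates $u\in[-1/8,5/8]$, $v=(w-w_+)/\delta$ and $\zeta$. It contains the upper points at $u=0$ and $u=1/2$. Let $\sigma_0$ be the step on $[-1/16,9/16]$ and let $H=H_0\varepsilon$. Conditions (C1) and (C3) follow directly from (2).

For $|v|\le1/2$, the $u$-derivative of the function in (C2) is
$$2\pi\varepsilon\sin(2\pi u)\,d(w)-H_0\varepsilon\sigma_0'(u).$$
It is negative if $H_0$ is large, independently of $\varepsilon$. For $1/2\le|v|\le1$, the $v$-derivative is $\delta(1-d'(w))+O(\varepsilon)$, which is nonzero for small $\varepsilon$. This proves (C2).

*The lower channel* is defined in the same way, with $1-u$ in place of $u$ and $w_-$ in place of $w_+$. It contains the lower points at $u=1/2$ and $u=1$. We now fix $\varepsilon$.

*The radial channel* belongs to the function $G(u,z/\rho,w)$ of $\xi$, where $0<\rho\le1/4$ and $u$ is near $0$. For $\|\xi\|\le1$ this function is $\|\xi\|^2$. Take $j=0$, the coordinate $\xi_1$ along the channel, and $(\xi_2,\xi_3,\xi_4)$ across it.

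Let $\omega_0>1$ be such that $\omega_0^2$ is the smaller root of $(1+\varepsilon)d'=1$. On the $\xi_1$-axis the transversal gradient vanishes, and the transversal Hessian is at least
$$\big(2-2(1+\varepsilon)d'(\xi_1^2)+\tfrac12\varepsilon\, d(\xi_1^2)\big)\,\mathrm{Id}.$$
This is positive definite on $I=[-1/2,\omega]$ for some $\omega>\omega_0$, independent of $\rho$, with $\omega^2<w_-+\delta$. So (C1) holds.

The derivative along the axis is negative on $I\setminus[0,\omega_0]$. Hence (C2) and (C3) hold for a step on $[-1/4,\alpha_1]$ with $\omega_0<\alpha_1<\omega$, and for a large $H$ independent of $\rho$. This channel contains the origin and the lower point at $u=0$.

### Links and helices

Take *labels* $0,1,\dots,\Lambda$ and *nodes* $q_\ell\in\mathbb R^2$ with $\|q_\ell\|\le1/4$ and $q_0=0$. A *link* is a pair $e=(\ell,\ell')$ of distinct labels with $\ell'\ne0$. With $\sigma$ the step on $[1/4,3/4]$, put
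$$\gamma_e(u)=q_\ell+\sigma(u)(q_{\ell'}-q_\ell).$$

Map $(u,\zeta,w)\in[-1/4,5/4]\times\{\|\zeta\|\le1\}\times[1/2,3]$ to the point of $\mathbb R^4$ with coordinates $(u\bmod1,\ \gamma_e(u)+\rho\zeta,\ w)$. The image is the *region* $L_e$. The map is a local diffeomorphism. It is injective on the box of the upper channel and on that of the lower channel.

Let $\psi$ be the step on $[-1/8,1/8]$. In the coordinates $(u,\zeta,w)$, take the function
$$-\big(\psi(u)-\psi(u-1)\big)A(u)\beta(\zeta)d(w)$$
and add one chain in the upper channel and one in the lower channel. Transport the result to $\mathbb R^4$ by summing over preimages. This gives a smooth function $\Psi_e$ supported in $\operatorname{int}L_e$. Every chain of every link has its own offsets. Its pieces and its sets $S_i$ are also regarded as lying in $\mathbb R^4$.

Let $\psi_*$ be the step on $[-1/5,-1/8]$. Let $\Psi_\emptyset$ be the sum of
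$$-\big(\psi_*(u)-\psi(u)\big)A(u)\beta(z/\rho)d(w),\qquad |u|\le1/4,$$
and of one chain in the radial channel. For a set $C$ of links put $\Psi_C=\Psi_\emptyset+\sum_{e\in C}\Psi_e$.

An injection $\pi:\{1,\dots,N\}\to\{1,\dots,\Lambda\}$, extended by $\pi(0)=0$, determines the links $e_i=(\pi(i-1),\pi(i))$. We write $\Psi_\pi$ for $\Psi_{\{e_1,\dots,e_N\}}$. The curves $\gamma_{e_i}(u-i+1)$ fit together into a *helix* $\gamma_\pi:[-1/4,N+1/4]\to\mathbb R^2$. The helix is *separated* if
$$\|\gamma_\pi(u)-\gamma_\pi(u')\|>2\rho\quad\text{whenever }u-u'\in\mathbb Z\setminus\{0\}.$$

Let $Z_\pi$ be the union of $L_{e_N}$ and of the sets $S_T$ of all chains in $\Psi_\pi$. It is compact.

**Proposition 3.2.** Let $\gamma_\pi$ be separated, and let $\lambda$ be small enough in terms of $\rho$ and $T$.

(a) No point lies in more than two of the regions $L_{e_i}$, and only consecutive regions meet. The function $\Psi_\pi$ is supported in $\|\xi\|\le2$, and $|\Psi_\pi|\le K_0$ for an absolute constant $K_0$.

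(b) All critical points of $\|\xi\|^2+\Psi_\pi(\xi)$ belong to $\operatorname{int}Z_\pi$.

*Proof.* By separation, the union of the regions is an embedded tube. It has coordinates $(u,\zeta,w)$, where $u\in[-1/4,N+1/4]$ and $z=\gamma_\pi(u)+\rho\zeta$. The region $L_{e_i}$ corresponds to $u\in[i-5/4,i+1/4]$. For small $\lambda$ the boxes of all channels are disjoint, and each chain is bounded in absolute value by its $H$. This proves (a).

Without the chains, the function is $\|\xi\|^2$ outside the tube. Inside the tube it is (2), with $A(u)$ replaced by $(\psi_*(u)-\psi(u-N))A(u)$. For $u\le-1/8$ this factor has positive derivative wherever it is nonzero, so there is no critical point in that part. On $[-1/8,N-1/8]$ the factor equals $A$.

Hence a critical point outside $\operatorname{int}L_{e_N}$ is the origin, or an upper or lower point at a half-integer $u\ge0$. The radial channel contains the origin and the lower point at $0$. The channels of $e_i$ contain the upper points at $i-1$ and $i-\frac12$, and the lower points at $i-\frac12$ and $i$. So all these critical points lie in channels.

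Apply Proposition 3.1 to the radial channel and to the channels of $e_1,\dots,e_{N-1}$. The chains of $e_N$ are supported in $\operatorname{int}L_{e_N}$, and (b) follows. $\square$

## 4. MAIN RESULTS

We work near reference constraints $(h^0,g^0)$, with feasible set $M^0$, under two assumptions.

- **(A1)** The maps $h^0,g^0$ are smooth and definable, $g^0_s(x)=p-\|x\|^2$ for some $p>0$, the set $M^0$ is nonempty, and the LICQ holds on $M^0$.
- **(A2)** Either $n-m\ge7$, or $n-m\ge4$, $h^0$ is affine and $M^0$ is convex.

The first lemma transfers the functions of Section 3 to $M^0$.

**Lemma 4.1.** Assume (A1) and (A2). There are a smooth definable function $F$ and smooth definable compactly supported maps $\kappa_\nu:\mathbb R^n\to\mathbb R^4$ and $\mu_\nu:\mathbb R^n\to\mathbb R$, $\nu=1,\dots,\nu_0$, with the following property. Let $\Psi$ be smooth and supported in $\|\xi\|\le2$, with $|\Psi|\le K_0$. If $x$ is a stationary point of the problem
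$$D[\Psi]=\Big(F+\sum_\nu\mu_\nu\cdot(\Psi\circ\kappa_\nu),\ h^0,\ g^0\Big),$$
then some $\kappa_\nu(x)$ is a critical point of $\|\xi\|^2+\Psi(\xi)$.

*Proof.* We first choose $F$ with finitely many stationary points on $M^0$, none of them with an active inequality, such that near each of them
$$F|_{M^0}=\text{const}\pm\big(\|\eta\|^2+Q(\eta')\big).\tag{3}$$
Here $(\eta,\eta')\in\mathbb R^4\times\mathbb R^{n-m-4}$ are local coordinates on $M^0$ given by affine functions on $\mathbb R^n$, and $Q$ is a nondegenerate quadratic form.

In the convex case take $F=\|x-x^0\|^2$, where $x^0\in M^0$ satisfies all inequalities strictly. Then $\nu_0=1$.

Otherwise start with $\sum_j\exp(-cg_j^0)$. By the LICQ and compactness, for large $c$ this function decreases along a feasible direction at every point with an active inequality. After adding a small generic linear function, its stationary points are nondegenerate critical points on $\{h^0=0\}$.

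Near each of these points, use the projection to the tangent space as coordinates, and replace the function by its quadratic Taylor polynomial with a cutoff on a small ball. On $M^0$ the gradient changes by a term of second order in the distance to the point, so no critical point is created. Since $n-m\ge7$, at least four eigenvalues of the Hessian have the same sign. A linear change of coordinates gives (3).

Around the $\nu$th stationary point take a small product neighborhood in which (3) holds. Take also a cutoff $\theta_0(\eta')$ that is equal to $1$ near $0$ and compactly supported in the second factor. Using cutoffs in $\mathbb R^n$, choose $\kappa_\nu$ and $\mu_\nu$ so that on this neighborhood
$$\kappa_\nu=\eta/\epsilon,\qquad\mu_\nu=\pm\epsilon^2\theta_0(\eta'),$$
and so that $\mu_\nu\cdot(\Psi\circ\kappa_\nu)$ vanishes on the rest of $M^0$. The objective becomes
$$\text{const}\pm\big(\|\eta\|^2+\epsilon^2\theta_0(\eta')\Psi(\eta/\epsilon)+Q(\eta')\big).$$
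If $\epsilon$ is small in terms of $K_0$, its $\eta'$-gradient vanishes only at $\eta'=0$. There the $\eta$-gradient vanishes exactly when $\eta/\epsilon$ is critical for $\|\xi\|^2+\Psi$. $\square$

The second lemma will determine the order of the turns of the helix.

**Lemma 4.2.** Let $\Theta$ be a finite set of *patterns*, each with a size $|\vartheta|\in\{1,\dots,K\}$. There is $c>0$ such that for every large $N$ there is $\Lambda$ with the following property.

For any real functions $t_\vartheta$ on the $|\vartheta|$-subsets of $\{1,\dots,\Lambda\}$, there is an injection $\pi:\{1,\dots,N\}\to\{1,\dots,\Lambda\}$ for which every sequence $(\vartheta_i,U_i)$ satisfying (i) and (ii) has at most $(\log N)^c$ terms:

(i) $U_i\subset\{1,\dots,N\}$ has $|\vartheta_i|$ elements, and each element of $U_{i+1}$ is within distance $1$ of $U_i\cup\{0\}$;

(ii) the numbers $t_{\vartheta_i}(\pi(U_i))$ are strictly monotone.

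*Proof.* For each pattern, order the subsets by $t_\vartheta$, breaking ties arbitrarily. If $\Lambda$ is large, successive applications of Theorem 2.6 give a set of $N$ labels on which all these orders are lexicographic. Let $\pi$ be a uniformly random bijection onto this set.

Put $R_0=|\Theta|$. For $1\le q\le K|\Theta|$ define
$$W_q=\big((K+1)(4R_{q-1}+5)\big)^K,\qquad n_q=\lceil \mathrm e^2W_q+(K+1)\log N\rceil,\qquad R_q=n_q(R_{q-1}+1).$$
For large $N$, all $R_q$ are at most $(\log N)^c$, with $c$ independent of $N$.

Consider lists of $n_q$ tuples in $\{1,\dots,N\}^K$ in which each entry of a tuple, after the first tuple, is within $2(R_{q-1}+1)$ of $0$ or of an entry of the preceding tuple. There are at most $N^KW_q^{n_q}$ such lists. The probability that $\pi$ is strictly monotone along the first entries of some list is at most
$$\frac{2N^KW_q^{n_q}}{n_q!}\le2N^K\mathrm e^{-n_q}\le\frac2N .$$
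For large $N$ we can therefore fix $\pi$ so that this happens for no $q$.

Take a segment of a sequence that satisfies (i) and (ii). The keys of the terms with a given pattern $\vartheta$ are distinct and lexicographically monotone. Define the rank of $\vartheta$ in the segment to be $0$ if $\vartheta$ occurs at most once. Otherwise let it be $|\vartheta|$ minus the length of the longest common prefix of these keys. The rank of each pattern can only decrease on passing to a subsegment. The rank of the segment is the sum of these ranks, and it is at most $K|\Theta|$.

We claim that a segment of rank at most $q$ has at most $R_q$ terms. This is clear for $q=0$. Suppose that it holds for $q-1$ and fails for some segment of rank at most $q$. That segment contains $n_q$ consecutive blocks of $R_{q-1}+1$ terms. Each block has rank exactly $q$. So every pattern has the same rank in each block as in the whole segment.

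Choose a pattern of positive rank, and consider the first coordinate of its keys that is not constant on the segment. This coordinate is weakly monotone on the segment and is not constant on any block. Its values at the last occurrences of the pattern in the successive blocks are therefore strictly monotone.

Up to a fixed sign, these values are values of $\pi$ at elements of the corresponding sets $U_i$. Write each of these sets as a $K$-tuple, with repetitions and with that element first. By (i) we obtain a list of the excluded kind. This proves the claim and the lemma. $\square$

We can now state the main theorem.

**Theorem 4.3.** Assume (A1) and (A2), and let a regular rule be given. There is $c>0$ such that for every large $N$ there are a nonempty open set $\mathcal U\subset\mathcal D$ and an open set $O\subset\mathbb R^n$ with the following properties for all $D\in\mathcal U$.

(a) The feasible set of $D$ is nonempty and compact, and all stationary points lie in $O$.

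(b) Every path in $\overline{\Gamma(D)}$ that reaches $O$ has more than $N/(\log N)^c$ turning points.

The constraints of the problems in $\mathcal U$ can be taken arbitrarily $C^3$-close to $(h^0,g^0)$ on any given compact set.

*Proof.* We first fix the constants and then prove three lemmas.

Take $\kappa_\nu$ and $D[\Psi]$ from Lemma 4.1. The *marks* of a tuple $X$ are the $\bar k=k\nu_0$ points $\kappa_\nu(x^i)\in\mathbb R^4$. They depend continuously on $X$ in the compactification. Since a rule reads only jets at the entries of a tuple, the following locality property holds.

> **(L)** If no mark of $X$ lies in $\operatorname{supp}(\Psi-\Psi')$, then $(X,t)\in\Gamma^+(D[\Psi]+a)$ if and only if $(X,t)\in\Gamma^+(D[\Psi']+a)$.

Put $T=4^{\bar k}$. A *collection* is a set of at most $2\bar k$ links. A *test function* is a function $\Psi_C$ with $C$ a collection, or such a function with two consecutive pieces $\varphi_{i-1},\varphi_i$ of one of its chains removed. For a test function $\Psi$, let $Y(\Psi,a)\subset\mathbb R^4$ be the set of marks of the starting tuples and of the tuples in $\Gamma^+(D[\Psi]+a)$.

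A test function depends on $\rho$, on $\lambda$, and on a bounded number of nodes and offsets. So the sets $\Gamma^+(D[\Psi]+a)$ and $Y(\Psi,a)$ belong to finitely many definable families. *These families do not depend on $N$ or $\Lambda$.*

Cell decomposition therefore gives a number $B$, independent of $N$ and $\Lambda$, with the following property. Whenever $C\ne\emptyset$ and $\Gamma^+(D[\Psi_C]+a)$ has finite slices, there is a set $E(C)\subset[0,1]$ with at most $B$ elements such that:

> **(E)** Over each component of $[0,1]\setminus E(C)$, the set $\Gamma^+(D[\Psi_C]+a)$ is a finite disjoint union of graphs of continuous maps. On each graph, the set of $e\in C$ for which $L_e$ contains a mark is constant.

We put $E(\emptyset)=\emptyset$.

The *pattern* of a pair $(C,t)$ with $t\in E(C)$ has two parts. One is the directed graph obtained from $C$ by renaming its nonzero labels $1,2,\dots$ in increasing order. The other is the position of $t$ in the ordered set $E(C)$. The size of the pattern is the number of nonzero labels, which is at most $K=4\bar k$.

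Let $\Theta$ be the finite set of all possible patterns. Given a large $N$, take $\Lambda$ from Lemma 4.2.

**Lemma 4.4.** One can choose $\rho$, $\lambda$, the nodes, the offsets and an arbitrarily small $a\in V$ so that the following statements hold.

- **(I0)** Proposition 3.2 applies to every $\pi$, and $\Gamma^+(D[\Psi]+a)$ has finite slices for every test function $\Psi$.
- **(I1)** If both labels of a link $e$ are nonzero and neither occurs in the collection $C$, then $Y(\Psi_C,a)\cap L_e=\emptyset$.
- **(I2)** For every collection $C$, every chain in $\Psi_C$ and every $i\ge2$, we have $Y(\Psi_C-\varphi_{i-1}-\varphi_i,a)\cap S_i=\emptyset$.
- **(I3)** For every $\pi$ and all $\Delta$ with $|\Delta|_*$ small, the problem $D[\Psi_\pi]+a+\Delta$ has a nonempty compact feasible set, and its stationary points lie in $O_\pi=\bigcup_\nu\kappa_\nu^{-1}(\operatorname{int}Z_\pi)$.

*Proof.* Choose the nodes $q_1,\dots,q_\Lambda$ and all offsets independently and uniformly in their balls. Fix $\rho$ and $\lambda$ for the moment. By Lemma 2.4(a) and Fubini's theorem, for almost every $a$ the slices in (I0) are almost surely finite. Fix such an $a$. Almost surely, all sets $Y(\Psi,a)$ then have dimension at most one. The constants in the next two estimates do not depend on $a$, $\rho$ or $\lambda$.

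In (I1) let $e=(\ell,\ell')$. The set $Y(\Psi_C,a)$ does not depend on $q_\ell$ or $q_{\ell'}$. If it meets $L_e$, then $q_\ell$ is within $\rho$ of
$$\{z-\sigma(u)(q_{\ell'}-q_\ell)\mid u\in[-1/4,5/4],\ (u\bmod1,z,w)\in Y(\Psi_C,a)\text{ for some }w\}.$$
For a fixed difference $q_{\ell'}-q_\ell$, this set has dimension at most one. Apply Lemma 2.1 and integrate over the difference. The probability of failure is $O(\rho)$.

In (I2), the set $Y=Y(\Psi_C-\varphi_{i-1}-\varphi_i,a)$ does not depend on the offset $c_i$. Write the points of $Y$ that lie in the box of the channel as $(u,v,z)$. If $Y$ meets $S_i$, then $c_i/\lambda_{i+1}$ is within $\lambda$ of
$$\{(z-\tau_i(u)c_{i+1})/\lambda_{i+1}\mid(u,v,z)\in Y\}.$$
The vector $c_i/\lambda_{i+1}$ is uniform in a ball of radius $1/4$ and dimension $2$ or $3$. By Lemma 2.1, the probability of failure is $O(\lambda)$.

Next consider separation. A difference $\gamma_\pi(u)-\gamma_\pi(u')$, with $u-u'$ a nonzero integer, is either a difference of two distinct nodes or, up to sign, a convex combination of
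$$q_{\pi(i-1)}-q_{\pi(i'-1)}\quad\text{and}\quad q_{\pi(i)}-q_{\pi(i')},\qquad i<i'.$$
Almost surely the nodes are distinct and these two vectors are linearly independent. Hence the probability that all helices are separated tends to $1$ as $\rho\to0$.

Since $\Lambda$ is fixed, there are finitely many conditions. Choose $\rho$ and then $\lambda$ so small that, for almost every $a$, statements (I0)–(I2) hold with probability at least $1/2$. Take a sequence of such values $a$ tending to $0$. By Fatou's lemma, some choice of nodes and offsets satisfies (I0)–(I2) for infinitely many of them. Fix this choice.

For small $a$ and $|\Delta|_*$, the last inequality constraint keeps the feasible set in a fixed ball, and the LICQ keeps it nonempty. By the LICQ, limits of stationary points as $a\to0$ and $|\Delta|_*\to0$ are stationary for $D[\Psi_\pi]$. These lie in the open set $O_\pi$, by Lemma 4.1 and Proposition 3.2. There are finitely many $\pi$, so (I3) holds for all sufficiently small $a$. $\square$

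Fix these choices and put $D_\pi=D[\Psi_\pi]+a$. For a tuple $X$, let $C(X)$ be the set of links $e_i$ of $\pi$ for which $L_{e_i}$ contains a mark. Let $C^\circ(X)$ be the set of those for which $\operatorname{int}L_{e_i}$ contains a mark. By Proposition 3.2(a), both sets are collections. For $X'$ near $X$,
$$C^\circ(X)\subset C(X')\subset C(X).\tag{4}$$

By (L), a point $(X,t)\in\Gamma^+(D_\pi)$ belongs to $\Gamma^+(D[\Psi_C]+a)$ for every collection $C$ of links of $\pi$ that contains $C^\circ(X)$. In particular, $\Gamma^+(D_\pi)$ has finite slices.

**Lemma 4.5.** On a path in $\Gamma^+(D_\pi)$ that begins at a starting tuple, no mark ever lies in the set $S_T$ of a chain of $\Psi_\pi$.

*Proof.* Fix the chain. Let $W(X)$ be the set of $i$ for which $S_i$ contains a mark of $X$. Define $W^\circ(X)$ in the same way with $\operatorname{int}S_i$. We have $|W(X)|\le2\bar k$. We claim that on $\Gamma^+(D_\pi)$,
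$$i\ge2\ \text{ and }\ i\in W(X)\setminus W^\circ(X)\quad\Longrightarrow\quad i-1\in W^\circ(X).\tag{5}$$

Suppose that (5) fails. Then no mark lies in the support of $\varphi_{i-1}$ or of $\varphi_i$. The chain belongs to $\Psi_{C(X)}$, because it is either the radial chain or lies in a region that contains a mark. By (L), the marks of $X$ belong to $Y(\Psi_{C(X)}-\varphi_{i-1}-\varphi_i,a)$. One of them lies in $S_i$, which contradicts (I2).

For $X'$ near $X$ we have $W^\circ(X)\subset W(X')\subset W(X)$. By (5), the elements of $W(X)\setminus W(X')$ can be removed, or put back, by moves of the pebble game. So the property that $W(X)$ is $2\bar k$-reachable is locally constant along the path.

The property holds at the start, since $W(X)\subset\{1\}$ there by (I2). It therefore holds throughout, and Lemma 2.5 gives $T=2^{2\bar k}\notin W(X)$. $\square$

We now choose $\pi$. A pattern $\vartheta$ and a set of $|\vartheta|$ nonzero labels determine a collection $C$ and a position in $E(C)$. Let the value of $t_\vartheta$ on this set of labels be the element of $E(C)$ in that position, or $0$ if there is none. Take the injection $\pi$ that Lemma 4.2 provides for these functions, and let $c'$ be the constant of that lemma.

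**Lemma 4.6.** A concatenation of arcs in $\Gamma^+(D_\pi)$ that leads from a starting tuple to a tuple with a mark in $L_{e_N}$ contains at least $(N-1)/(\log N)^{c'}$ arcs.

*Proof.* Call a point $(X,t)$ of the path an *event* if $t\in E(C(X))$. Each arc has finitely many events.

Away from the events, $C(X)$ is locally constant along the path. For $C(X)=\emptyset$ this follows from (4). Otherwise, by (4) and (L), the nearby points of the path lie in $\Gamma^+(D[\Psi_{C(X)}]+a)$. By continuity they stay on one of the graphs in (E), and the assertion follows.

List the events of all arcs in the order of traversal, and let $X_1,X_2,\dots$ be their tuples. Let $X_0$ be the starting tuple. Local constancy and (4) give
$$C^\circ(X_{i+1})\subset C(X_i).$$
By (L) and (I1), every link in $C(X_{i+1})$ other than $e_1$ has a label that occurs in $C^\circ(X_{i+1})$, and hence in $C(X_i)$.

Let $U_i$ be the set of positions in $\{1,\dots,N\}$ whose labels under $\pi$ occur in $C(X_i)$. We have just shown that each element of $U_{i+1}$ is within distance $1$ of $U_i\cup\{0\}$.

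By (I1) with $C=\emptyset$, we have $U_0\subset\{1\}$. The collection at the end of the path contains $e_N$, and by (4) and local constancy it is contained in the last collection $C(X_i)$. So there are at least $N-1$ events.

Along one arc, the parameter values of the events are strictly monotone. If the $i$th event has pattern $\vartheta_i$, its parameter value is $t_{\vartheta_i}(\pi(U_i))$. By Lemma 4.2, an arc contains at most $(\log N)^{c'}$ events. $\square$

*End of the proof of Theorem 4.3.* Put $O=O_\pi$, $c=c'+1$ and $J=\lfloor N/(\log N)^c\rfloor$.

Suppose that there are $\Delta_i$ with $|\Delta_i|_*\to0$, and paths in $\overline{\Gamma(D_\pi+\Delta_i)}$ that reach $O$ with at most $J$ turning points. There are finitely many starting tuples, and $Z_\pi$ is compact. So Lemma 2.4(b) gives a concatenation of at most $J+1$ arcs in $\Gamma^+(D_\pi)$ from a starting tuple to a tuple with a mark in $Z_\pi$.

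By Lemma 4.5, this mark lies in $L_{e_N}$. By Lemma 4.6, $J+1\ge(N-1)/(\log N)^{c'}$, which is false for large $N$.

Hence (b) holds for $D_\pi+\Delta$ whenever $|\Delta|_*$ is small, and (a) holds by (I3). Let $\mathcal U$ be a sufficiently small strong open neighborhood of $D_\pi$. The last assertion of the theorem holds because $a$ is arbitrarily small. $\square$

**Corollary 4.7.** Let $n-m\ge4$ and $s\ge1$. Consider an embedding as in Proposition 2.3, with finitely many starting points that do not depend on the data. For every $J$ there is a nonempty open set of problems with the following property. No path of g.c. points of Types 1–5 that begins at a starting point and has at most $J$ turning points arrives, in its $x$-component, at a stationary point of $P$ or accumulates at one.

In particular, no such embedding provides, for a generic problem, a curve of nondegenerate local minimizers or nondegenerate saddle points from a starting point to a stationary point.

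*Proof.* Apply Theorem 4.3 with $h_i^0=x_i$, $g_j^0=1$ for $j<s$, and $g_s^0=p-\|x\|^2$. A path that accumulates at a stationary point enters the open set $O$. For the last statement, note that $t$ is monotone on a curve of points of Type 1, and that a generic set meets every nonempty open set. $\square$

**Remark 4.8.** The proof uses only the $C^{r_*}$ norm of $\Delta$, so it also applies to data of class $C^{r_*}$. For the embedding of [2] we have $r_*=3$. The bad set is then open in the strong $C^3$ topology used there.

The next result shows that the bound cannot be improved on these problems by more than its logarithmic factor.

**Theorem 4.9.** In Theorem 4.3 let $m=0$ and let $M^0$ be convex. With $x^0$ as in the proof of Lemma 4.1, consider the standard embedding
$$\min\{tf(x)+(1-t)\|x-x^0\|^2\mid g(x)\ge0\}.\tag{6}$$
The set $\mathcal U$ can be chosen so that, for each of its problems, the stationary points of (6) contain a path from $(x^0,0)$ to $t=1$ with at most $c''N$ turning points. The constant $c''$ does not depend on $N$.

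*Proof.* Near the boundary of $M^0$, the objective of $D[\Psi_\pi]$ is $\|x-x^0\|^2$. So for small $a$ and $|\Delta|_*$, no stationary point of (6) has an active constraint. The stationary set is then the compact set of feasible solutions of
$$\mathcal H(x,t):=t\nabla f(x)+2(1-t)(x-x^0)=0.$$

Apply the perturbation theorem (see Gómez et al. [10] or [2, Theorem 2.2]) to the family $f+\tau\|x-x^0\|^2$, and Sard's theorem at $t=1$. After an arbitrarily small change of $a$, which keeps the problem in $\mathcal U$, the stationary set is a smooth curve. It is transversal to $t=0$ and $t=1$, and $t$ has only nondegenerate critical points on it. The curve has exactly one point with $t=0$, so the component of that point ends at $t=1$.

The turning points are isolated solutions of the system $\mathcal H=0$, $\det\nabla_x\mathcal H=0$. Near each of them the data agree with $D[\Psi_C]+a$, where $C$ is empty, a single link of $\pi$, or two consecutive links. There are $2N$ such collections. By uniform finiteness in definable families, each of them has a number of isolated solutions bounded independently of $N$.

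These properties, and the number of turning points, persist under $C^3$-small perturbations. It remains to shrink $\mathcal U$. $\square$

## 5. CONCLUSIONS

For $n-m\ge4$ and $s\ge1$, no definable regular embedding leads to a stationary point of a generic smooth problem with a bounded number of turning points. This remains so whatever multipliers, auxiliary variables, higher derivatives and finitely many evaluation points it uses. Without equality constraints, there are open sets of problems on which such an embedding saves at most a polylogarithmic factor over the standard one. The monotone discrete paths that follow from [7, 11] thus have no counterpart among definable regular embeddings.

Both hypotheses on the rule are needed in Theorem 4.3. Without regularity one could declare $t$ constant along the path of (6). Without definability one could follow a fixed dense curve as $t\to1$, and it would enter every open set.

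The bad problems depend on the embedding and on its starting points, and our construction makes them extremely ill-conditioned. The theorem does not restrict methods that jump by descent steps [12], or embeddings designed for a special class such as convex programs. It leaves open the cases $n-m=2,3$, and nonconvex reference sets of dimension at most six.

## REFERENCES

[1] C. H. Bennett: Time/space trade-offs for reversible computation. SIAM J. Comput. 18 (1989), 766–776.

[2] G. Bouza Allende and J. Guddat: A new regular multiplier embedding. Kybernetika 49 (2013), 236–257.

[3] S.-N. Chow, J. Mallet-Paret, and J. A. Yorke: Finding zeroes of maps: homotopy methods that are constructive with probability one. Math. Comp. 32 (1978), 887–899.

[4] F. Chung, P. Diaconis, and R. Graham: Combinatorics for the East model. Adv. in Appl. Math. 27 (2001), 192–206.

[5] D. Dentcheva et al.: Pathfollowing methods in nonlinear optimization III: Lagrange multiplier embedding. ZOR 41 (1995), 127–152.

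[6] L. van den Dries: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge 1998.

[7] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM 70 (2023), Article 7.

[8] P. W. Goldberg, C. H. Papadimitriou, and R. Savani: The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. ACM Trans. Econ. Comput. 1 (2013), Article 9.

[9] W. Gómez: On generic quadratic penalty embeddings for nonlinear optimization problems. Optimization 50 (2001), 279–295.

[10] W. Gómez, J. Guddat, H. Th. Jongen, J.-J. Rückmann, and C. Solano: Curvas críticas y saltos en la optimización no lineal. EMIS electronic monograph, 2000.

[11] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao: Further collapses in TFNP. SIAM J. Comput. 53 (2024), 573–587.

[12] J. Guddat, F. Guerra, and H. Th. Jongen: Parametric Optimization: Singularities, Pathfollowing and Jumps. Teubner and John Wiley, Chichester 1990.

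[13] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis: Exponential lower bounds for finding Brouwer fixed points. J. Complexity 5 (1989), 379–416.

[14] A. Hollender and M. Zampetakis: The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157; extended abstract in Proc. COLT 2023.

[15] H. Th. Jongen, P. Jonker, and F. Twilt: Critical sets in parametric optimization. Math. Programming 34 (1986), 333–353.

[16] A. Klingler and T. Netzer: Homotopy methods for convex optimization. arXiv:2403.02095, 2024.

[17] M. Li and P. Vitányi: Reversibility and adiabatic computation: trading time and space for energy. Proc. Roy. Soc. London Ser. A 452 (1996), 769–789.

[18] C. A. Micchelli and P. Milman: A formula for Kergin interpolation in $\mathbb R^k$. J. Approx. Theory 29 (1980), 294–296.

[19] J. Nešetřil, H. J. Prömel, V. Rödl, and B. Voigt: Canonizing ordering theorems for Hales Jewett structures. J. Combin. Theory Ser. A 40 (1985), 394–408.

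[20] C. Reiher, V. Rödl, M. Sales, K. Sames, and M. Schacht: On quantitative aspects of a canonisation theorem for edge-orderings. J. London Math. Soc. 106 (2022), 2773–2803.

[21] P. Speissegger: The Pfaffian closure of an o-minimal structure. J. Reine Angew. Math. 508 (1999), 189–211.

[22] A. C. Yao: Should tables be sorted? J. ACM 28 (1981), 615–628.
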